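# Turing Complete Computation in the Synapses of a Single Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network can hold the configuration of a counter machine in a few synapses and update it by spike-timing-dependent plasticity (STDP), under the control of a circuit of static connections. We show that this circuit is unnecessary. One noise-free leaky integrate-and-fire neuron, all of whose synapses are excitatory and plastic, simulates any counter machine while a suitably designed spike pattern is repeated at its input. With exact weights and a tuned threshold, this holds for the counter rule of the network construction and for multiplicative STDP. We then classify the additive rules with rational increments and a finite window, acting on the unbounded signed weights of a memoryless neuron. Such a rule is Turing complete on one neuron unless it changes weights in one direction only, never reinforces the neuron's response, or ignores spike timing. In these three cases, every periodic stimulus produces an eventually periodic response. The last case rests on an extension of the perceptron cycling theorem to rules whose weights diverge.

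## Introduction

How much of a computation can synaptic plasticity carry out by itself? Does it need a network around it? Does sensitivity to spike timing give a learning rule any power that Hebb's rule lacks?

Classical universality theorems place the state of a computation in the activity of recurrently connected neurons, either analog [1] or spiking [2]. The number of neurons involved has been steadily reduced. Three analog cells suffice within a Boolean network [3], and three or four neurons suffice in spiking neural P systems [4].

Cabessa [5] moved this state into the synapses. His network stores the state and counters of a counter machine in weights governed by two STDP rules. Reading these weights and selecting a transition remain the work of a static recurrent circuit: his example has 390 cells and three plastic synapses. The input is kept in an analog neuron. He asks for synaptic storage of the input and for more biological rules, and leaves the size of universal systems to future work. Hebbian plasticity has since been used to install machines in recurrent assemblies of neurons [6].

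A separate literature studies one neuron exposed to a repeated spike pattern. Typically, STDP turns the neuron into a detector of that pattern [7–9]. Convergence has been proved for a stochastic model by comparison with gradient descent [10], and it can fail for supervised STDP [11]. The closest precedent for treating a training sequence as a program is due to Chatziafratis, Roughgarden and Wang [12]. They encode polynomial-space computations in online gradient descent for support vector machines, using labelled real-valued examples and a dimension that grows with the space.

We prove that the single-neuron experiment is already Turing complete, with a fixed number of synapses, binary spikes and no teacher. There are three results.

1. One neuron simulates any counter machine, at one step per presentation of a fixed pattern (Theorem 1). It has no static, inhibitory or recurrent synapse. Its input, an integer given in unary, is stored in its weights. The theorem covers Cabessa's counter rule and several standard weight-dependent rules, assuming exact weights and a tuned threshold.
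2. For rational additive rules on a memoryless neuron, there are exactly three obstructions to Turing completeness (Theorem 3 and Table 1).
3. When a threshold unit cycles through a finite data set, and each update is a multiple of the current example determined by that example and the response, the weights stay within bounded distance of a uniform linear motion (Theorem 2).

| Additive rule | Response to periodic stimuli | Accepted sets |
|---|---|---|
| One-signed | eventually periodic | decidable |
| Corrective | eventually periodic | decidable |
| Timing-free | eventually periodic | decidable |
| Any other | can be aperiodic | all recursively enumerable sets |

**Table 1.** Power of one memoryless neuron under an additive rule with rational increments, a finite window and unbounded signed weights.

## Materials and methods

### Neurons and stimuli

A neuron has $n$ afferent synapses with weights $w_j(t)$, a threshold $\theta>0$ and a leak factor $\lambda\in[0,1)$. At time $t\in\mathbb N$ it receives a *volley* $u(t)\subseteq\{1,\dots,n\}$, the set of afferents that spike. Its potential and *response* are

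$$V(t)=\lambda\,(1-r(t-1))\,V(t-1)+\sum_{j\in u(t)}w_j(t),\qquad r(t)=[V(t)\ge\theta].$$

Both vanish for $t<0$, and brackets denote a truth value in $\{0,1\}$. The response $r(t)=1$ represents an output spike at time $t+1$. For $\lambda=0$ the neuron is *memoryless* and coincides with the Boolean cell of [5].

We write $w(A)=\sum_{j\in A}w_j$. A *pattern* is a finite sequence of volleys, and a *stimulus* is an infinite one. Stimuli never depend on the responses.

### Weight-dependent STDP

Here the weights lie in an interval $I=[\ell,1]$ or $I=[\ell,1)$, where $0\le\ell<1$. An input spike and an output spike at most $m$ steps apart form a *pairing*, for a fixed $m\ge1$. A synapse changes only through its pairings, at the time of the later spike.

A pairing is *isolated* if neither of its spikes belongs to another pairing at that synapse. An isolated pairing applies a map $P:I\to I$ when the input precedes the output by one step. It applies a map $D:I\to I$ when the input follows the output by one step. Other pairings may have any effect, since they will not occur.

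We assume:

**(A)** $P$ and $D$ are continuous and nondecreasing, $P(w)\ge w$, $p:=P(\ell)>\ell$, and $D(w)<w$ for $w>\ell$.

In particular, $D^N(w)\to\ell$ for every $w\in I$. We also assume one of the following:

**(B1)** $D\circ P$ is the identity.

**(B2)** Some composition $U$ of $P$'s and $D$'s, in which $P$ is applied first, has an interior fixed point $w^*$, is $C^2$ near $w^*$, and satisfies $0<U'(w^*)<1$.

The following rules satisfy these assumptions, for $a,b\in(0,1)$.

- The counter rule of [5] has $P(w)=(1+w)/2$ and $D(w)=\max(2w-1,0)$ on $[0,1)$. It satisfies (B1).
- Multiplicative STDP [13] has $P(w)=w+a(1-w)$ and $D(w)=(1-b)w$. It satisfies (B2) with $U=D\circ P$.
- The noiseless rule of [14] with a ceiling has $P(w)=\min(w+a,1)$ and $D(w)=(1-b)w$. It satisfies (B2) with $U=D^k\circ P$ for large $k$.
- The power-law rule [15] has increments $a(1-w)^\mu$ and $-bw^\mu$, with $0<\mu\le1$ and clipping to $[0,1]$. It satisfies (B2) when $b/a$ is fixed and $a$ is small. Indeed, $(D(P(w))-w)/a$ tends to $(1-w)^\mu-(b/a)w^\mu$ locally in $C^1$ on $(0,1)$, and this function has a zero with negative derivative.

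### Additive rules

For additive rules we take $\lambda=0$, a rational threshold, and rational weights of either sign, without bounds. A *window* is a binary word $\omega=(\omega_{-m},\dots,\omega_m)$. An *additive rule* is any function $g$ from windows to $\mathbb Q$. Each input spike changes its synapse according to the responses surrounding it, once these are known:

$$w_j(t)=w_j(0)+\sum_{t'<t-m,\ j\in u(t')} g\big(r(t'-m),\dots,r(t'+m)\big).\tag{1}$$

Thus $\omega_0$ is the response to the volley that contained the spike. Pair-based STDP corresponds to linear $g$. For instance, $g=\omega_0-\omega_{-2}$ is the first rule of [5] with its bounds removed and its update delayed. Nonlinear $g$ allow arbitrary interactions among output spikes.

We call $g$:

- *one-signed* if $g\ge0$ everywhere or $g\le0$ everywhere;
- *corrective* if $g(\omega)\le0$ whenever $\omega_0=1$, and $g(\omega)\ge0$ whenever $\omega_0=0$;
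- *timing-free* if $g(\omega)$ depends only on $\omega_0$, as in the Hebbian rule $g=\omega_0-\frac12$.

### Counter machines

A *counter machine* has a finite state set $Q$ and finitely many counters with values in $\mathbb N$. For each state $q$ and each specification of which counters are zero, it has one *transition*. This gives a new state $q'$ and a vector $\Delta$ of increments in $\{-1,0,1\}$, and never decrements an empty counter.

On input $k$, the machine starts with counters $(k,0,\dots,0)$. It accepts if it enters its set of accepting states, which it then never leaves. Every recursively enumerable subset of $\mathbb N$ is accepted by such a machine [16].

A *setup* consists of a neuron with initial weights, two patterns $S_{\rm in}$ and $S$, and a marked position in $S$. It *accepts* $k$ if, under the stimulus

$$S_{\rm in}^{\,k}\,S\,S\,S\cdots,$$

the response at the marked position is 1 in some copy of $S$. A rule is *Turing complete on one neuron* if every recursively enumerable subset of $\mathbb N$ is the set accepted by some setup in which all synapses obey that rule.

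## Results

### Construction for weight-dependent STDP

Fix a leak $\lambda$ and a rule satisfying (A) and one of (B1), (B2). Choose an integer $s$ and then a threshold $\theta$ such that

$$s\,(p-D(p))>p+1,\qquad (1-\lambda^2)\,\theta>s.$$

Take $\theta$ to be an integer multiple of $p$ in case (B1), and of $w^*$ in case (B2). Put $R=\lceil\theta/p\rceil$. Then $R>s$ and $\theta\le Rp<\theta+p$, so $(R-s)p+sD(p)<\theta-1$. By continuity, there is $\ell'>\ell$ in $I$ for which $p'=P(\ell')$ satisfies

$$(R-s)\,p'+s\,D(p')<\theta-1.\tag{2}$$

**Instructions.** Reserve a set $T$ of $R$ synapses with initial weight $p$. They will never be depressed, so $w(T)\ge\theta$ at all times. For disjoint sets $A,B$ with $|B|\le s$, the *instruction* $\langle A,B\rangle$ is the pattern

$$T,\ \underbrace{\emptyset,\dots,\emptyset}_{m+1},\ A,\ \emptyset,\ B,\ \underbrace{\emptyset,\dots,\emptyset}_{m+1}.$$

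**Lemma 1.** *The instruction $\langle A,B\rangle$ first applies $P$ to the synapses of $T$. Then, if $w(A)\ge\theta$, it applies $P$ to those of $A$ and $D$ to those of $B$. It has no other effect on the weights.*

*Proof.* Potentials are nonnegative, so the volley $T$ causes a spike and resets the neuron. The potential on arrival of $A$ is therefore exactly $w(A)$. On arrival of $B$, it is at most $\lambda^2\theta+s<\theta$. Empty volleys cause no spike. A spike caused by $A$ falls one step after $A$ and one step before $B$. The silent intervals exclude all other pairings. ∎

We say that the instruction *fires* if $w(A)\ge\theta$.

**Flags.** A *flag* $f$ is a set of $R$ synapses with a distinguished subset $f^\circ$ of size $s$. It is *true* if all its weights are at least $p$, and *false* if $w(f)<\theta-1$. The set $T$ is a flag that is always true.

Let $f$ be true or false, and let $j\notin f$. Each of the instructions $\langle f\cup\{j\},\emptyset\rangle$ and $\langle f,\{j\}\rangle$ fires exactly when $f$ is true, and preserves the truth value of $f$. Hence we can apply any composition of $P$'s and $D$'s to $j$ conditionally on $f$. Taking $f=T$ makes the operation unconditional.

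To *prime* a flag, apply $P\circ D^N$ unconditionally to each of its synapses. The integer $N$ will be chosen so that the resulting weights lie in $[p,p']$.

Suppose that we prime $f$ and then run $\langle A_1,f^\circ\rangle,\dots,\langle A_h,f^\circ\rangle$, with every $A_i$ disjoint from $f$. If none fires, $f$ is true. If at least one fires, $f$ is false by (2). When the $A_i$ are flags, this assigns their NOR to $f$. We can therefore evaluate any Boolean circuit, using one flag per gate.

**Counters.** A counter is a set $J$ of synapses. We test it by priming a flag $f$ and running $\langle J,f^\circ\rangle$. If this instruction fires, it also applies $P$ to all of $J$, and the counter needs a *repair*.

In case (B1), $J$ has $R-1$ synapses of weight $p$ and one of weight $P^c(\ell)$, where $c$ is the counter value. The test fires exactly when $c\ge1$. The repair applies $D$ to all of $J$. Incrementing and decrementing apply $P$ and $D$, respectively, to the last synapse.

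In case (B2), put $\mu=U'(w^*)$. Near $w^*$ we have $U(w)-w^*=\mu(w-w^*)(1+O(|w-w^*|))$, and the iterates approach $w^*$ geometrically. Multiplying these estimates gives

$$U^a(w)-w^*=\mu^a(w-w^*)\big(1+O(|w-w^*|)\big),$$

uniformly in $a\ge0$. Fix $1<\nu<1/\mu$ and a small $\delta>0$. The set $J$ has $\theta/w^*$ synapses. All but two have weight $w^*$. The other two encode $c$ by the weights

$$U^a(w^*-\delta)\quad\text{and}\quad U^{a+c}(w^*+\nu\delta),$$

for some $a\ge0$, initially $a=0$. Then

$$w(J)-\theta=\delta\mu^a\big(\nu\mu^c-1+O(\delta)\big),$$

uniformly in $a$ and $c$. For small $\delta$, the test therefore fires exactly when $c=0$.

The repair applies the remaining maps of $U$ to all of $J$. This restores the weights $w^*$ and replaces $a$ by $a+1$, leaving $c$ unchanged. To increment, apply $U$ to the second of the two special synapses. To decrement, apply $U$ to the first.

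**Assembling the modules.** Given a machine $\mathcal M$, allocate a set $J$ for each counter and a flag $f_q$ for each state. Initially the counters encode 0, the flag of the initial state has all weights $p$, and the other flags except $T$ have all weights $\ell$. The latter are false by (2).

The pattern $S_{\rm in}$ increments the first counter unconditionally. The pattern $S$ performs five tasks.

1. Test each counter, negate the resulting flag, and repair the counter conditionally on this negation.
2. From the state flags and the test results, evaluate a circuit giving the next state and the counter operations.
3. Perform each increment and decrement conditionally on the corresponding output flag.
4. Copy the next state into the flags $f_q$ by two negations.
5. Run $\langle f_q,\emptyset\rangle$ for each $q$. Compute a flag $f$ for the disjunction of the accepting state flags, and run $\langle f,\emptyset\rangle$. The volley $f$ of this last instruction is the marked position.

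### Turing completeness

**Theorem 1.** *Let a weight-dependent STDP rule satisfy (A) and either (B1) or (B2), and let $0\le\lambda<1$. There is a threshold $\theta$ with the following property. For every counter machine $\mathcal M$, some setup with threshold $\theta$ performs one step of $\mathcal M$ per presentation of $S$ and accepts the same integers as $\mathcal M$. In particular, the rule is Turing complete on one neuron.*

*The initial weights belong to a finite set depending only on the rule. For a fixed rule, leak and number of counters, the number of synapses and the length of $S$ are $O(|Q|)$.*

*Proof.* We first choose $N$. Each flag other than $T$ is primed once in $S$ and is untouched by $S_{\rm in}$. Apart from its own priming, it occurs in at most $M$ instructions of $S$. The bound $M$ is independent of $N$, because priming a flag involves only that flag and $T$. Choose $N$ with

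$$D^N(P^M(p'))\le\ell'.$$

A flag's weights are at most $p'$ initially and after a successful priming. They are therefore at most $P^M(p')$ when its next priming begins, and that priming brings them into $[p,p']$. By induction, every priming succeeds.

After $S_{\rm in}^k$, the flags and counters encode the initial configuration on input $k$. Suppose that they encode some configuration when a presentation of $S$ begins. Task 1 records which counters are zero and preserves their values. Tasks 2–4 then produce the next configuration. Task 5 preserves it, and gives response 1 at the marked position exactly when it is accepting. The simulation follows by induction.

With a fixed number of counters, the circuits have $O(|Q|)$ gates and wires. Each uses a number of synapses and instructions bounded in terms of $R$ and $N$. Inserting trees of double negations bounds the fan-out of every flag while keeping the size $O(|Q|)$. Then $M$, and hence $N$, is independent of $|Q|$. ∎

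**Corollary 1.** *For every rule and leak as in Theorem 1, there is a fixed setup for which the following problem is undecidable: given $k$, do the responses to successive presentations of $S$ eventually become identical?*

*Proof.* Take a machine accepting an undecidable set. Arrange that it changes state at every step before accepting, and keeps its configuration afterwards. The responses during a presentation depend only on the state and on which counters are zero. They also reveal the next state, by task 5. Hence they stabilize exactly when the machine accepts. ∎

### Construction for additive rules

Let $g$ be an additive rule that is not one-signed, not corrective and not timing-free. Rescale the weights so that the values of $g$ are integers with greatest common divisor 1, and take $\theta=1$. Put $\Gamma=\max|g|$. The three hypotheses give three facts.

- Every integer is a sum of values of $g$, since a subsemigroup of $\mathbb Z$ containing both signs is a group.
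- There are windows $\alpha,\beta$ with $g(\alpha)>0>g(\beta)$ such that $\alpha_0=1$ or $\beta_0=0$.
- There are windows $\gamma^0,\gamma^1$ that differ only at a position $d\ne0$, with $\gamma^b_d=b$ and $\kappa:=g(\gamma^1)-g(\gamma^0)\ne0$.

**Episodes.** An *episode* consists of $2m+1$ steps, indexed by $-m,\dots,m$, followed by $m$ empty volleys. Each afferent will spike at most once in an episode. By (1), the resulting changes depend only on the responses in that episode and are complete when the next one begins.

The computation takes place in *data synapses* with integer weights. Assume for now that responses can be forced at chosen positions. We use two kinds of episode.

In a *plain episode*, the responses are forced to form a window $\omega$, and a set of data synapses spikes at position 0. Each of them gains $g(\omega)$. Sequences of plain episodes thus translate the data weights by any integer vector.

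In a *test episode*, the responses are forced to agree with $\gamma^0$ except at position $d$. The volley at $d$ is a single data synapse $x$, and a set $Z$ of other data synapses spikes at position 0. Put $b=[w_x\ge1]$. Each member of $Z$ gains $g(\gamma^0)+b\kappa$. The synapse $x$ gains $e_0+be$, for fixed integers $e_0,e$.

Surrounding a test episode with translations gives the following operation, for any integer $c$:

$$\text{if } w_x\ge c,\text{ add } e \text{ to } w_x \text{ and add } \kappa \text{ to every weight in } Z.\tag{3}$$

**Drivers.** The synapses that force the responses are themselves plastic, and they must outweigh data that can grow without bound.

**Lemma 2.** *Given two finite lists of episodes and initial data weights, one can add synapses and construct two patterns such that, in any concatenation of these patterns, each carries out its list with all responses forced as prescribed.*

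*Proof.* Append to each list $\Gamma+2$ plain episodes with window $\alpha$ and $\Gamma+2$ with window $\beta$, involving no data synapse. Call these *maintenance episodes*.

Give every forced position in the two extended lists its own *bundle* of new synapses, which spike at that position. The bundle consists of $N_+$ *positive drivers* if the prescribed response is 1, and of $N_-$ *negative drivers* otherwise. Their initial weights are $\Gamma+1$ and $-(\Gamma+1)$, respectively.

In each maintenance episode with window $\alpha$, every positive driver whose bundle does not belong to that episode joins the volley at position 0 as a *passenger*. Negative drivers do the same in the maintenance episodes with window $\beta$.

Suppose that all forced responses have been correct so far. During one pattern, a driver spikes at most once with its bundle, losing at most $\Gamma$ in magnitude. It spikes at least $\Gamma+1$ times as a passenger, gaining at least 1 each time. Its magnitude is therefore at least $i$ throughout the $i$-th pattern.

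Every synapse spikes a bounded number of times per pattern. Hence there is an integer $C\ge1$, independent of $N_\pm$, such that during the $i$-th pattern each driver has magnitude at most $Ci$, and the data weights have total magnitude at most $Ci$.

If $N_\pm\ge C+1$, a bundle thus enforces its response against any set of data synapses. Passengers of its own sign only help. Passengers of the opposite sign occur only when $\alpha_0=0$ or $\beta_0=1$, and these cannot both hold.

Let $h$ be the number of bundles. If $\alpha_0=0$, take $N_+=C+1$ and $N_-=hCN_++1$. Each negative bundle then outweighs all positive drivers together. If $\alpha_0=1$, take $N_-=C+1$ and $N_+=hCN_-+1$. Each positive bundle then exceeds all negative drivers together by at least $1=\theta$. In both cases the next forced response is correct, and the lemma follows by induction. ∎

**Registers.** Operation (3) disturbs the synapse that it reads. We cancel this disturbance by redundancy. Put $\Lambda=(4|e|+2)|\kappa|$. An integer *register* $X$ is stored in $|e|+1$ *positive copies* of weight $\Lambda X$ and $|e|+1$ *negative copies* of weight $-\Lambda X$.

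**Lemma 3.** *For distinct registers $X,Y$ and integers $c,k$, some list of episodes performs $Y\leftarrow Y+k\,[X\ge c]$ and leaves all other data weights unchanged.*

*Proof.* It suffices to treat $k=\pm1$. Put $b=[X\ge c]$, and suppose that each copy of $X$ is at distance less than $\Lambda/2$ from its nominal weight.

Applying (3) to a positive copy with threshold $\Lambda(c-\frac12)$ gives outcome $b$. Applying it to a negative copy with threshold $-\Lambda(c-\frac12)$ gives outcome $1-b$. In the second case, follow it by subtracting $e$ from that copy and $\kappa$ from the targets $Z$. A test on a copy of sign $\sigma$ then adds $\sigma be$ to that copy and $\sigma b\kappa$ to any chosen set of other data synapses.

A *round* tests each copy of $X$ exactly $|\kappa|$ times. A copy of sign $\sigma$ gains $\sigma be|\kappa|$ from its own tests. If $e\ne0$, make it a target of $|e|$ tests on other copies of sign $-\sigma\operatorname{sgn}(e\kappa)$. At least $|e||\kappa|$ such tests are available. The chosen ones contribute $-\sigma be|\kappa|$, so the copy is restored.

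Also make each copy of $Y$ of sign $\sigma$ a target of one test on a copy of sign $\sigma k\operatorname{sgn}\kappa$. It gains $\sigma kb|\kappa|$.

During the round, the copies of $X$ move by at most $2|e\kappa|<\Lambda/2$, so all tests have the stated outcomes. Repeating the round $\Lambda/|\kappa|$ times proves the lemma. ∎

Since $[X=c]=[X\ge c]-[X\ge c+1]$, equalities can also serve as conditions. So can a conjunction of $h$ such conditions on registers other than $Y$. Add their truth values to a scratch register $W=0$, perform $Y\leftarrow Y+k[W\ge h]$, and subtract the truth values from $W$ again.

**Assembling the modules.** These register operations are all invertible, so they cannot overwrite a configuration directly. We use the reversible traversal of a configuration tree due to Lange, McKenzie and Tapp [17].

**Proposition 1.** *An additive rule that is not one-signed, not corrective and not timing-free is Turing complete on one neuron.*

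*Proof.* Take a counter machine. Add a *clock* counter that increases at every step, and a parity bit so that every transition changes the state. Let $F$ be the successor map on configurations. Join each configuration $v$ to $F(v)$ by an edge, coloured by the transition used.

The edges of a given colour $\tau$ form a matching. Indeed, they have the form $(q,c)\to(q',c+\Delta)$ with $q\ne q'$ and $\Delta$ fixed. Let $\sigma_\tau$ exchange the endpoints of each such edge and fix all other configurations.

Store the state number and the counters in registers. Let $\varphi$ and $\psi$ say that the current configuration is, respectively, the source and the target of an edge of colour $\tau$. Each is a conjunction of conditions of the forms $X=c$ and $X\ge c$. With scratch registers $G=G'=0$, perform these steps:

1. Add $[\varphi]$ to $G$ and $[\psi]$ to $G'$.
2. Add $([G\ge1]-[G'\ge1])\,(q'-q,\Delta)$ to the configuration.
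3. Subtract $[\psi]$ from $G$ and $[\varphi]$ from $G'$.

Step 2 applies $\sigma_\tau$ and exchanges the truth values of $\varphi$ and $\psi$. Step 3 therefore restores $G=G'=0$.

The list for $S$ applies all the $\sigma_\tau$ in a fixed order. After each one, it increments a register $H$, initially 0, if the state is accepting. It ends by adding $[H\ge1]$ to a spare register. We mark a test position of this last operation at which a positive copy of $H$ is read. The list for $S_{\rm in}$ increments the first counter. Lemma 2 turns both lists into patterns.

Repeating $S$ produces a walk on configurations in which the colours come up cyclically. We claim that whenever the walk is at $v$, it later crosses the edge from $v$ to $F(v)$. Use induction on the clock value of $v$, and consider the colour about to be applied.

- If no edge at $v$ has that colour, the walk stays at $v$ and proceeds to the next colour.
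- If the colour belongs to an edge $v'\to v$, the walk moves to $v'$, whose clock is smaller. By induction it later returns along that edge. It is then at $v$, again with the next colour to be applied.

Eventually the colour of the outgoing edge comes up, which proves the claim.

The walk thus visits the whole forward orbit of the initial configuration. It also stays in the same connected component, where any two forward orbits merge. Since accepting states are never left, the walk meets an accepting configuration exactly when the machine accepts. This is exactly when $H$ becomes positive. ∎

### Rules that do not compute

The perceptron cycling theorem [18] bounds the weights under corrective updates. Under Hebbian updates the weights typically diverge, and we need to exclude computation at ever larger scales. Our tool is a convex body adapted to the input vectors. Related convex bodies occur in the study of successive projections [19].

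Write $\pi_K$ for the nearest-point projection onto a compact convex set $K$.

**Lemma 4.** *Given $a_1,\dots,a_h\in\mathbb R^n$ and $C>0$, there is a nonempty compact convex set $K$ with the following property. For every $z\in\mathbb R^n$ and every $i$, the vector $x=z-\pi_K(z)$ satisfies*

$$a_i\cdot x>0\ \Rightarrow\ a_i\cdot z>C,\qquad a_i\cdot x<0\ \Rightarrow\ a_i\cdot z<-C.$$

*Proof.* It suffices to treat unit vectors $a_i$ and obtain some positive constant in place of $C$, since $K$ can then be dilated.

Let $\mathcal L$ be the finite family of intersections of the hyperplanes $a_i^\perp$, including $\mathbb R^n$. Write $y_L$ for the orthogonal projection of $y$ onto $L\in\mathcal L$. Choose $c>0$ such that $|(a_i)_L|\ge c$ whenever $L\not\subseteq a_i^\perp$. Choose $\varepsilon\in(0,1)$ with $c\sqrt{1-\varepsilon}>\sqrt\varepsilon$, and set

$$K=\{y:\ |y_L|^2\le1-\varepsilon^{\dim L}\ \text{ for all }L\in\mathcal L\}.$$

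Suppose that the constraint for $L$ is tight at $y\in K$, and that $L\not\subseteq a_i^\perp$. Put $d=\dim L$ and $L'=L\cap a_i^\perp$, which has dimension $d-1$. Since $|y|\le1$, Pythagoras' theorem gives

$$|y-y_L|^2\le\varepsilon^d,\qquad |y_L-y_{L'}|^2\ge\varepsilon^{d-1}(1-\varepsilon).$$

The vector $y_L-y_{L'}$ is parallel to $(a_i)_L$, so $|a_i\cdot y_L|\ge c\,\varepsilon^{(d-1)/2}\sqrt{1-\varepsilon}$. It follows that $a_i\cdot y$ has the sign of $a_i\cdot y_L$, and that

$$|a_i\cdot y|\ge\eta:=\varepsilon^{(n-1)/2}\big(c\sqrt{1-\varepsilon}-\sqrt\varepsilon\big)>0.$$

Now let $y=\pi_K(z)$. The origin satisfies every constraint with $L\ne\{0\}$ strictly. By the Lagrange multiplier rule, $x=z-y$ is a nonnegative combination of the vectors $y_L$ whose constraints are tight.

If $a_i\cdot x>0$, one of these vectors has $a_i\cdot y_L>0$. Then $L\not\subseteq a_i^\perp$, so $a_i\cdot y\ge\eta$ and $a_i\cdot z>\eta$. The other sign is symmetric. ∎

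**Theorem 2.** *Let $v_0,a_1,\dots,a_h\in\mathbb R^n$, let $\xi_1,\dots,\xi_h$ be real numbers of any signs, and let $C>0$. Suppose that*

$$z(t+1)=z(t)+v_0+\sum_{i=1}^h\xi_i\,b_i(t)\,a_i\qquad(t\in\mathbb N),$$

*where $b_i(t)\in[0,1]$ equals 1 if $a_i\cdot z(t)>C$ and equals 0 if $a_i\cdot z(t)<-C$. Then there is a vector $v$ such that $z(t)-tv$ is bounded.*

*Proof.* We use induction on $h$, the case $h=0$ being clear. The component of $z$ orthogonal to all the $a_i$ moves with constant velocity. We may therefore assume that the $a_i$ span $\mathbb R^n$.

Interpolate $z$ linearly, keeping each $b_i$ constant on $[t,t+1)$. The velocity is bounded, so after enlarging $C$ the conditions on $b_i$ hold at all real times. Take $K$ from Lemma 4, and put

$$x=z-\pi_K(z),\qquad \rho=|x|,\qquad \Phi(x)=v_0\cdot x+\sum_i\xi_i\max(a_i\cdot x,0).$$

These are Lipschitz functions of time. By Lemma 4, $b_i=1$ wherever $a_i\cdot x>0$, and $b_i=0$ wherever $a_i\cdot x<0$. The gradient of $\frac12\operatorname{dist}(z,K)^2$ is $x$. Hence, almost everywhere,

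$$\rho\dot\rho=x\cdot\dot z=\Phi(x).\tag{4}$$

On the set of times where $a_i\cdot x=0$, its derivative vanishes almost everywhere. Thus $\frac{d}{dt}\Phi(x)=\dot z\cdot\dot x$ almost everywhere. Projection onto a convex set satisfies $(x-x')\cdot(\pi_K(z)-\pi_K(z'))\ge0$, where $x'=z'-\pi_K(z')$. This gives $\dot x\cdot(\dot z-\dot x)\ge0$, and so

$$\tfrac{d}{dt}\Phi(x)\ge|\dot x|^2.\tag{5}$$

Where $\rho>0$, put $\hat x=x/\rho$. There $\dot\rho=\Phi(x)/\rho$ is locally Lipschitz, and $|\dot x|^2=\dot\rho^2+\rho^2|\dot{\hat x}|^2$. Differentiating (4) and using (5) yields

$$\ddot\rho\ \ge\ \rho\,|\dot{\hat x}|^2.\tag{6}$$

If $\rho$ is bounded, take $v=0$. Otherwise, $\rho>0$ and $\dot\rho>0$ at some time. By (6), $\dot\rho$ is nondecreasing from then on. Being bounded, it has a limit $s>0$, so $z(t)/t=s\hat x(t)+o(1)$. Integrating (6) gives $\int^\infty t\,|\dot{\hat x}|^2\,dt<\infty$. The Cauchy–Schwarz inequality then gives

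$$\int_t^{2t}|\dot{\hat x}|\longrightarrow0.\tag{7}$$

Let $v$ be a limit of $z(t_j)/t_j$ with $t_j\to\infty$. By (7), $z(t)/t\to v$ uniformly on $[t_j,2t_j]$. The mean velocity on these intervals therefore tends to $v$. Moreover, if $a_i\cdot v\ne0$, then $b_i=[a_i\cdot v>0]$ throughout these intervals for large $j$. Consequently,

$$v-v_0-\sum_{a_i\cdot v>0}\xi_ia_i\ \in\ \operatorname{span}\{a_i:\ a_i\cdot v=0\}.$$

Since $v$ is orthogonal to this span, it is determined by the signs of the numbers $a_i\cdot v$. So $z(t)/t$ has finitely many limit points. The limit set of a bounded continuous curve is connected, and hence $z(t)/t$ converges to a single vector $v$, with $|v|=s>0$.

Some $a_i\cdot v$ is nonzero, so the corresponding $b_i$ is eventually constant. Absorb that term into $v_0$ and apply the induction hypothesis to the tail of the sequence. ∎

Theorem 2 applies to a threshold unit cycling through examples $a_1,\dots,a_h$, with $t$ counting passes, whenever the $i$-th update is a multiple of $a_i$ determined by $i$ and the response. The bounded change of the weights within a pass is absorbed into $C$. This covers Hebbian and anti-Hebbian updates, including those modulated by a periodic teacher or reward.

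**Proposition 2.** *Under a one-signed, corrective or timing-free additive rule, every eventually periodic stimulus produces an eventually periodic response.*

*Proof.* Rescale so that $g$ is integer-valued. Let $a_1,\dots,a_h$ be the indicator vectors of the volleys in one period. We consider only times in the periodic part of the stimulus.

If $g$ is one-signed, each $a_i\cdot w(t)$ is monotone. The response to the $i$-th volley is then eventually constant.

For the other two cases, define $z(t)$ by extending the sum in (1) to all $t'<t$. Then $z(t)-w(t)$ is bounded. Each step of $z$ is the current input vector $a_i$ multiplied by a value $g(\omega)$ with $\omega_0=r(t)$.

Suppose that $g$ is corrective. Interpolate $z$ linearly and apply Lemma 4 with a large $C$. During a step with input $a_i$, the inequality $a_i\cdot x>0$ forces response 1, and hence $g(\omega)\le0$. The inequality $a_i\cdot x<0$ forces response 0, and hence $g(\omega)\ge0$. Thus $x\cdot\dot z\le0$, and $\operatorname{dist}(z,K)$ never increases. The weights are bounded, as in the classical cycling theorem [18].

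Suppose that $g$ is timing-free. Then $g(\omega)=g_0+\xi\omega_0$, and Theorem 2 applies to $z$ sampled once per period.

In both cases, $w(t)=tv+O(1)$ for some $v$. Volleys with $a_i\cdot v\ne0$ eventually receive constant responses. For the other volleys, $a_i\cdot w(t)$ is bounded and lies in $a_i\cdot w(0)+\mathbb Z$. Consider the tuple formed by these bounded values, the residue of $t$ modulo $h$, and the previous $2m$ responses. It takes finitely many values. For large $t$, it determines $r(t)$ and, by (1), its own successor. The responses are therefore eventually periodic. ∎

### Classification of additive rules

**Theorem 3.** *Consider an additive rule $g$ with rational values and a finite window, acting on the unbounded signed weights of a memoryless neuron. The following are equivalent.*

1. *The rule is Turing complete on one neuron.*
2. *For some neuron and initial weights, some eventually periodic stimulus produces a response that is not eventually periodic.*
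3. *The rule is not one-signed, not corrective and not timing-free.*

*Proof.* Proposition 1 shows that 3 implies 1, and Proposition 2 shows that 2 implies 3. It remains to prove that if 2 fails, every setup accepts a decidable set.

Given $k$, enumerate all eventually periodic binary sequences as candidates for the response. Each candidate determines weights through (1). Beyond a computable time, these weights are affine in $t$ on each residue class modulo a common period of the candidate and the stimulus. Agreement with the threshold equation at all times thus reduces to finitely many initial checks and finitely many linear inequalities on half-lines. This is decidable.

By induction on time, a candidate that passes the check is the true response. Since 2 fails, the search terminates, and acceptance can be read from its result. ∎

For example, let $g(\omega)=\sum_dk_d\,\omega_d$ be a pair-based rule with rational coefficients. It is Turing complete on one neuron as soon as some $k_d$ is positive and some $k_d$ with $d\ne0$ is negative. This includes every finite window of the classical STDP shape. The Hebbian rule $\omega_0-\frac12$ is not Turing complete, while $\omega_0-\frac12+\varepsilon\omega_1$ is, for every rational $\varepsilon\ne0$.

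**Corollary 2.** *Consider a finite feedforward network of memoryless neurons. Suppose that, at each neuron, all afferent synapses obey one additive rule that is one-signed, corrective or timing-free. Under any eventually periodic stimulus, the activity of the network is eventually periodic.*

*Proof.* Apply Proposition 2 to the neurons in topological order. ∎

## Discussion

The synaptic paradigm of [5] survives the removal of the network. For $\lambda=0$, the neuron of Theorem 1 carries nothing from one presentation to the next except its weights, which hold the input, the control state and the counters. The repeated pattern lists the available operations. Which of them take effect is decided by the weights, and by Corollary 1 a single fixed pattern already makes stabilization of the response undecidable.

Theorem 3 identifies the source of this power among additive rules. Under a timing-free rule, the direction in which the weights are read is also the direction in which they are changed. This produces the function $\Phi$ and the convexity inequality (6), and no periodic stimulus can overcome them. Timing dependence lets the response to one group of synapses modify another group. Any amount of it suffices, provided the rule is neither one-signed nor corrective.

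The results concern idealized neurons and designed stimuli. Under (B2), the margin of a zero test shrinks geometrically, so no tolerance to noise is claimed. Theorem 1 works in real time for counter machines and inherits their slowdown relative to Turing machines. Proposition 1 comes with no efficiency guarantee.

The classification does not cover irrational increments, leaky neurons, or rules that also modify inactive synapses. Each of these breaks a step in the proof of Proposition 2. Determining which obstructions remain in those settings is an open problem, as is a full classification of weight-dependent rules.
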